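\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\textbf{Step #1:}}

\begin{document}

\title{Discrete and continuous state constraints in stochastic optimal control: a nonlinear continuity correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We consider a discounted, infinite horizon control problem for a uniformly elliptic diffusion with smooth bounded coefficients. The drift is controlled in every direction at cost $|u|^q/q$, $1<q<\infty$. The state must lie almost surely in a smooth compact domain, either at all times or only at the times $ih$. We prove that, at interior starting points, the discrete problem has the value of the continuous problem on a domain enlarged by $\beta_q\sqrt h$ times the normal amplitude of the noise, up to an error $O(h^\alpha)$ for every $\alpha<\min\{1,q/2\}$. The constant $\beta_q$ is positive and depends only on $q$. The gap between the two problems has exact order $\sqrt h$, and shrinking the domain removes its leading term. Finally, we show that $\beta_2$ is the Broadie--Glasserman--Kou constant $-\zeta(1/2)/\sqrt{2\pi}$, whereas $\beta_q=O(q^{-1/4})$ as $q\to\infty$.

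\medskip
\textbf{MSC2020}: 93E20, 49L12, 35B25.

\section{Introduction}

The theory of optimal control under state constraints owes much to Dubovitskii and Milyutin \cite{DM}; see \cite{F} for a survey. In practice a constraint can only be inspected at discrete times. Yang \cite{Y} asked how the resulting problem is related to the original one. For scalar deterministic systems on a half-line, with a controllability condition at the boundary, he showed that the discrete problem is near-optimal, in the sense that its value converges. Here we treat a stochastic version of this question in any dimension, and we identify the difference between the two problems.

The state and the cost functional are
\begin{equation}\label{sde}
dX(t)=\big[b(X(t))+G(X(t))u(t)\big]dt+\sigma(X(t))\,dB(t),\qquad X(0)=x,
\end{equation}
\begin{equation}\label{cost}
J(x;u(\cdot))=E\int_0^\infty e^{-\lambda t}\Big[f(X(t))+\frac{|u(t)|^q}{q}\Big]dt .
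\end{equation}
We write $V$ for the value under the constraint $X(t)\in\bS$ for all $t\ge0$, and $V_h$ for the value under the constraints $X(ih)\in\bS$, $i=0,1,\dots$. Both hold almost surely.

The continuous problem is that of Lasry and Lions \cite{LL}. Its optimal feedback is singular at $\partial\bS$, and for $q\ge2$ the value is infinite there. See \cite{PV,LP} for the boundary behaviour and \cite{AT} for general coefficients. For quadratic costs and $G=\sigma$, De Angelis and Ekstr\"om \cite{DE} solve finite horizon problems by a logarithmic transformation, including examples with a constraint at a single time.

Discrete monitoring is well understood when there is no control. Broadie, Glasserman and Kou \cite{BGK}, building on \cite{C,S}, showed that monitoring a barrier for Brownian motion with step $h$ amounts to moving it by $0.5826\ldots\sqrt h$. Gobet and Menozzi \cite{GM} extended this to multidimensional stopped diffusions, with the same constant and an error $o(\sqrt h)$. These results, the closest to ours that we know, rest on the overshoot of a random walk over the boundary. In our problem nothing overshoots at the monitoring times. Instead, the controller applies a drift of order $h^{-1/2}$ near $\partial\bS$. This drift is as strong as the noise, so the boundary layer is nonlinear.

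Suppose that the coefficients are smooth and bounded, that $G$ and $\sigma$ are uniformly invertible, and that $\bS$ is a smooth compact domain. Let $\bS_\delta$ be obtained by moving $\partial\bS$ outward by $\delta$ in the metric of the noise, and let $V^\delta,V_h^\delta$ be the corresponding values. We find a constant $\beta_q>0$, depending only on $q$, such that, locally uniformly in the interior of $\bS$ and for every $\alpha<\min\{1,q/2\}$,
\begin{equation}\label{intro}
V_h=V^{\beta_q\sqrt h}+O(h^\alpha),\qquad V_h^{-\beta_q\sqrt h}=V+O(h^\alpha).
\end{equation}
Moreover $V-V_h=\beta_q\sqrt h\,W+o(\sqrt h)$, where $W>0$ solves a linear equation. Thus, for $q\ge2$, shrinking the monitored set raises the order of convergence from exactly $1/2$ to any order below $1$. We also prove that $\beta_2$ is the constant of \cite{BGK,GM} and that $\beta_q\to0$ as $q\to\infty$. Hence the classical shift is the wrong one for all large $q$.

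The main idea is to solve a time-periodic problem on the line, in which $\beta_q$ is read off from a conservation law. We turn its solution into sub- and supersolutions near $\partial\bS$, and switch between these and $V^\delta$ along the controlled path. No regularity of $V_h$ is needed. A periodic inner problem was used formally in the linear case by Howison and Steinberg \cite{HS}. The stationary profile, the gradient estimate and the use of convexity for the continuous problem follow \cite{LL}.

Section 2 formulates the two problems. Section 3 proves (\ref{intro}), the expansion of $V-V_h$ and the convergence of near-optimal controls. Section 4 studies $\beta_q$. Appendix A contains the gradient estimate.

\section{Optimal control problem}

Fix $\lambda>0$ and $1<q<\infty$, and put $p=q/(q-1)$. Let $B$ be an $m$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. A control is a progressively measurable $\R^m$-valued process with locally integrable paths. The following assumptions hold throughout.

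\begin{assumption}\label{a1}
The maps $b:\R^m\to\R^m$, $G,\sigma:\R^m\to\R^{m\times m}$ and $f:\R^m\to\R$ are smooth and bounded, together with all their derivatives. The matrices $G$ and $\sigma$ have bounded inverses.
\end{assumption}

\begin{assumption}\label{a2}
The set $\bS$ is the closure of a bounded open set $\bO$ with $C^\infty$ boundary.
\end{assumption}

Let $a=\sigma\sigma^\top$. Near $\partial\bS$, let $d$ be the signed distance to $\partial\bS$ in the Riemannian metric $a^{-1}$, positive in $\bO$. We extend $d$ to a smooth function with the same sign, constant outside a compact set. Then, for some $r_0\in(0,1)$,
\begin{equation}\label{eik}
|\sigma^\top Dd|=1\quad\text{on the compact set }\{|d|\le r_0\}.
\end{equation}
We fix a smooth positive function $A$, constant outside a compact set, with $A=|G^\top Dd|^{-q}$ on $\{|d|\le r_0\}$. For small $|\delta|$, set
\[
\bS_\delta=\{d\ge-\delta\},\qquad \bO_\delta=\{d>-\delta\}.
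\]
In Euclidean terms, $\partial\bS$ is moved along its outer unit normal $\nu$ by $\delta|\sigma^\top\nu|+O(\delta^2)$. With $t_i=ih$, define
\begin{align*}
V^\delta(x)&=\inf\{J(x;u(\cdot)):\ \text{a.s., }X(t)\in\bS_\delta\text{ for all }t\ge0\},\\
V_h^\delta(x)&=\inf\{J(x;u(\cdot)):\ \text{a.s., }X(t_i)\in\bS_\delta\text{ for all }i\ge0\},
\end{align*}
so that $V=V^0$ and $V_h=V_h^0$.

For a function $\psi(t,x)$, let
\[
F[\psi]=\lambda\psi-\psi_t-\tfrac12\tr(aD^2\psi)-b\cdot D\psi+\tfrac1p|G^\top D\psi|^p-f .
\]
We call $\psi$ a subsolution if $F[\psi]\le0$ and a supersolution if $F[\psi]\ge0$. The operator $F$ is convex. Since $\lambda>0$, a time-independent subsolution minus a time-independent supersolution has no positive interior maximum.

Put $\Gamma(u,\xi)=|u|^q/q+u\cdot\xi+|\xi|^p/p\ge0$. By It\^o's formula, along any controlled path,
\begin{equation}\label{ito}
d\big(e^{-\lambda t}\psi\big)+e^{-\lambda t}\Big[f+\frac{|u|^q}q\Big]dt
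=e^{-\lambda t}\big[\Gamma(u,G^\top D\psi)-F[\psi]\big]dt+e^{-\lambda t}D\psi\cdot\sigma\,dB .
\end{equation}
The term $\Gamma$ vanishes for $u=-|G^\top D\psi|^{p-2}G^\top D\psi$, which we call the \emph{feedback of} $\psi$. Under a locally bounded Borel feedback, (\ref{sde}) has a unique strong solution up to the exit time from any compact subset of the domain of the feedback \cite{Ve}.

Positive constants $c,C$ may change from line to line. They do not depend on $h$, on $\delta$, or on the parameters $\rho,j$ below, and they can be taken uniform when a small constant is added to $d$. We use the classical maximum principles, Harnack inequalities and interior estimates \cite{GT,Li} without further reference.

\section{The connection between discrete and continuous state constraints}

\subsection{The problem on a half-line}

For $y>0$, let
\[
\varphi(y)=\Big(\frac q{2y}\Big)^{q-1},\qquad
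\Phi(y)=\begin{cases}\dfrac{(q/2)^{q-1}}{q-2}\,y^{2-q},&q\ne2,\\[2mm] -\log y,&q=2.\end{cases}
\]
Then $\Phi'=-\varphi$, and $\Phi$ is a stationary solution of
\begin{equation}\label{cell}
U_s=\tfrac12U_{yy}-\tfrac1p|U_y|^p .
\end{equation}
It is the profile of the continuous constraint $y\ge0$. We now construct the profile of the same constraint imposed at integer times. The variable $s$ is the time left before the next inspection.

\begin{lemma}\label{lem-cell}
There are $\beta=\beta_q>0$ and a smooth solution $U$ of (\ref{cell}) on $(0,1]\times\R$ with the following properties.

(a) The function $w=-U_y$ is positive and nonincreasing in $y$.

(b) On $y>0$, $U$ extends to a smooth solution of period $1$ in $s$. As $(s,y)\to(0^+,y_0)$, we have $U\to+\infty$ if $y_0<0$, and $\liminf U\ge U(1,y_0)$ if $y_0\ge0$.

(c) For every $N$, uniformly in $s$ as $y\to\infty$,
\[
U=\Phi(y+\beta)+O(y^{-N}),\qquad w=\varphi(y+\beta)+O(y^{-N}).
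\]

(d) There are solutions $U^j$ of (\ref{cell}) on $(0,1]\times\R$ that satisfy (a), are continuous up to $s=0$, and have $|U^j_y|\le j$. For compact $I\subset(0,\infty)$, $(U^j,U^j_y)\to(U,U_y)$ uniformly on $(0,1]\times I$. Both $U^j(0,\cdot)$ and $U^j(1,\cdot)$ converge to $U(1,\cdot)$ uniformly on bounded subsets of $[0,\infty)$.
\end{lemma}

\pf \step1 We first construct $w$. The viscous conservation law
\begin{equation}\label{claw}
w_s=\tfrac12w_{yy}+\tfrac1p(w^p)_y
\end{equation}
has a unique bounded solution for bounded nonnegative data. This solution is positive and smooth for $s>0$ unless the data vanish. The equation obeys the comparison principle, and so preserves monotonicity in $y$. Let $w^0=0$, and let $w^j$ solve (\ref{claw}) for $0<s\le1$ with
\[
w^j(0,y)=j\quad(y<0),\qquad w^j(0,y)=w^{j-1}(1,y)\quad(y>0).
\]
By induction, $w^{j-1}\le w^j\le j$ and $w^j$ is nonincreasing in $y$.

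For $\kappa>0$ and $y>0$, put
\[
\varphi_\kappa(y)=\Big(\frac{p\kappa}{1-e^{-2(p-1)\kappa y}}\Big)^{q-1}.
\]
Then $\frac12\varphi_\kappa'+\frac1p\varphi_\kappa^p=\kappa\varphi_\kappa$, so $\varphi_\kappa(y+\kappa s)$ solves (\ref{claw}). Also $\varphi_\kappa\ge\varphi$, and $\varphi_\kappa\to\varphi$ as $\kappa\to0$. Compare $w^j$ with the supersolution $\min\{j,\varphi_\kappa(y+\kappa s)\}$, read as $j$ for $y\le-\kappa s$. By induction on $j$ we obtain
\begin{equation}\label{wbd}
w^j\le\varphi_\kappa(y+\kappa s)\quad(y>-\kappa s),\qquad w^j\le\varphi(y)\quad(y>0).
\end{equation}
Since $\kappa$ is arbitrary, the $w^j$ are locally uniformly bounded on $(0,1]\times\R$. They therefore converge locally smoothly to a positive solution $w$, nonincreasing in $y$. On $y>0$, consecutive $w^j$ join to form a single solution. So there the convergence holds up to $s=0$, and $w$ extends to a smooth solution of period $1$.

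\step2 Let $\bar w(y)$ and $\overline{w^p}(y)$ denote averages over a period. For $y_0\ge4$, the function $\tilde w(s,y)=w(y_0^2s,y_0y)/\bar w(y_0)$ solves
\[
\tilde w_s=\tfrac12\tilde w_{yy}+k\tilde w^{p-1}\tilde w_y,\qquad k=y_0\bar w(y_0)^{p-1}.
\]
By (\ref{wbd}), $k\le q/2$ and $k\tilde w^{p-1}\le q/(2y)$. The function $\tilde w$ has period $y_0^{-2}$ and mean $1$ at $y=1$. Harnack's inequality thus bounds it above and away from zero on $\R\times[\frac12,2]$, uniformly in $y_0$. Interior estimates then bound all its derivatives at $y=1$. Hence
\[
|w_y|\le Cy^{-1}\bar w,\qquad |\partial_s^iw|\le C_iy^{-2i}\bar w\qquad(y\ge4,\ i\ge1).
\]
A function of period $1$ and mean zero is bounded by the supremum of its derivative. Applying this repeatedly gives
\begin{equation}\label{osc}
w=\bar w\,\big(1+O(y^{-N})\big)\quad\text{for every }N.
\end{equation}

Averaging (\ref{claw}) shows that $\frac12\bar w'+\frac1p\overline{w^p}$ is constant on $y>0$. It tends to zero at infinity, so it vanishes. Define $L=\frac q2\bar w^{1-p}$, so that $\bar w=\varphi(L)$. By Jensen's inequality and (\ref{wbd}),
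\[
L'=\overline{w^p}/\bar w^{\,p}\ge1,\qquad L(y)\ge y .
\]
By (\ref{osc}), $L'=1+O(y^{-N})$. Therefore the nondecreasing function $L(y)-y$ has a finite limit
\begin{equation}\label{beta}
\beta_q=\lim_{y\to\infty}\Big(\frac q2\,\bar w(y)^{1-p}-y\Big)\ge0,
\end{equation}
and $w=\varphi(y+\beta)+O(y^{-N})$ for every $N$. If $\beta=0$, then $\bar w=\varphi$, and (\ref{wbd}) forces $w=\varphi$ on $y>0$. This is impossible, because $w(1,\cdot)$ is bounded near $0$.

\step3 Define $U$ by $U_y=-w$ and
\[
U(s,y)=\Phi(y+\beta)+\int_y^\infty\big[w(s,y')-\varphi(y'+\beta)\big]dy'\qquad(y>0).
\]
By (\ref{claw}), $U_s-\frac12U_{yy}+\frac1pw^p$ is independent of $y$. By Step 2 it vanishes at infinity. This proves (\ref{cell}), (a), (c) and periodicity.

For $y_0\ge0$ and $\iota>0$, monotonicity gives $\liminf U\ge U(1,y_0+\iota)$, and we let $\iota\to0$. For $y_0<0$, the inequality $w\ge w^j$ on $[y_0/2,y_0/4]$ gives $\liminf U\ge U(1,1)+j|y_0|/4$ for every $j$. This proves (b).

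Finally, let $U^j$ be the solution of (\ref{cell}) with $U^j_y=-w^j$ and $U^j(0,1)=U(1,1)$. Then (d) follows from the convergence in Step 1 and from $w^j(0,\cdot)=w^{j-1}(1,\cdot)$ on $y>0$. \epf

\subsection{Estimates under continuous state constraints}

Let $\chi_0\in C_c^\infty(-r_0,r_0)$ equal $1$ on $[-r_0/2,r_0/2]$. Let $E_\iota$ be the flow of the vector field $\eta=\chi_0(d)Dd/|Dd|^2$. For small $|\delta|$ and $|\iota|$, it maps $\bS_{\delta+\iota}$ onto $\bS_\delta$. Write $\Lambda(r)=1+|\Phi(r)|$. Much of the next lemma is known in some form \cite{LL,AT}; we prove it in order to have uniformity in $\delta$.

\begin{lemma}\label{lem-cont}
For small $|\delta|$, the function $V^\delta$ belongs to $C^2(\bO_\delta)$, is bounded below, and satisfies $F[V^\delta]=0$. With $r=d+\delta$, the following hold.

(a) $|V^\delta|\le C\Lambda(r)$, $\ |DV^\delta|\le Cr^{1-q}$ and $|D^2V^\delta|\le Cr^{-q}$.

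(b) Let $\delta<\delta'\le r_0$ and $-\delta<\rho\le\infty$. If $\psi(x)$ is a $C^2$ subsolution on $\{-\delta'\le d\le\rho\}$ and $\psi\le V^\delta$ on $\{d=\rho\}$, then $\psi\le V^\delta$ on $\{-\delta<d\le\rho\}$.

(c) For small $|\iota|$, $\ |V^{\delta+\iota}-V^\delta\circ E_\iota|\le C|\iota|\,\Lambda(r\circ E_\iota)$ on $\bO_{\delta+\iota}$.

(d) On $\{-\delta<d\le r_0/2\}$, the gradient of $V^\delta$ along the level sets of $d$ is bounded by $C\Lambda(r)$.
\end{lemma}

\pf We prove (a)--(d) for a function $v^\delta$, and then show that $v^\delta=V^\delta$.

\step1 Let $\pi$ be smooth, positive on $(-\infty,0)$ and zero on $[0,\infty)$. The equation
\[
F[v^\delta_j]=j\pi(r)\quad\text{in }\R^m
\]
has a solution that is bounded together with its first two derivatives. Indeed, constants are sub- and supersolutions, Lemma \ref{lem-bern} bounds the gradient a priori, and Schauder estimates and the method of continuity apply. By comparison, $v_j^\delta$ increases with $j$ and $v_j^\delta\ge-\|f\|_\infty/\lambda$.

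If $\chi\in C_c^\infty(\R^m\setminus\bS_\delta)$, then $F[\chi-\|f\|_\infty/\lambda]\le j\pi(r)$ for large $j$. Hence
\begin{equation}\label{blow}
v_j^\delta\to+\infty\quad\text{locally uniformly outside }\bS_\delta .
\end{equation}
Since $(q+1)p>q+2$, the function $\Xi=r^{-q}+C$ is a supersolution in $\bO_\delta$ for large $C$. So $v_j^\delta\le\Xi$ there.

Fix $x\in\bO_\delta$ and let $\ell$ be a small fixed multiple of $r(x)$. The function $z(y)=\ell^{q-2}v_j^\delta(x+\ell y)$ satisfies the hypotheses of Lemma \ref{lem-bern} uniformly, with $\mu=\lambda\ell^2$. That lemma and interior estimates bound $z-z(0)$ in $C^{2,\theta}$ near $0$, for some $\theta>0$. Thus $v_j^\delta$ converges in $C^2_{\rm loc}(\bO_\delta)$ to a solution $v^\delta$ obeying the derivative bounds in (a). Integrating along $\eta$ gives the bound on $v^\delta$ itself.

For (b), note that $\psi-v_j^\delta$ has no positive interior maximum. It is negative on $\{d=-\delta'\}$ for large $j$, by (\ref{blow}), and is at most $o(1)$ on $\{d=\rho\}$. Let $j\to\infty$.

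\step2 Let $T$ be a smooth map with $\|T-\mathrm{id}\|_{C^2}\le\eps$, $\eps$ small, and $T(\bS_{\delta'})\subset\bO_\delta$. Put $r_T=r\circ T$. On the neighbourhood $\{r_T>0\}$ of $\bS_{\delta'}$, (a) gives
\[
F[v^\delta\circ T]\le C\eps r_T^{-q}.
\]
Let $\psi_0=\kappa\Phi(r_T)-C_1$. Where $r_T$ is small, $F[\psi_0]\le(-c\kappa+C\kappa^p+o(1))r_T^{-q}$. Taking $\kappa$ small and then $C_1$ large, we get $F[\psi_0]\le-cr_T^{-q}$ on all of $\{r_T>0\}$. By convexity, $(1-K\eps)\,v^\delta\circ T+K\eps\psi_0$ is a subsolution for a large fixed $K$. Now (b) with $\rho=\infty$ yields
\begin{equation}\label{pert}
v^{\delta'}\ge v^\delta\circ T-C\eps\Lambda(r_T)\quad\text{in }\bO_{\delta'}.
\end{equation}
Replacing $T$ by $E_\iota\circ T$ and letting $\iota\downarrow0$, we extend (\ref{pert}) to diffeomorphisms with $T(\bS_{\delta'})=\bS_\delta$. The maps $E_{\pm\iota}$ give (c). The flows of the fields $\chi_0(d)e_i-(\partial_id)\eta$, $1\le i\le m$, preserve $d$, and these fields span the tangent spaces of its level sets. Applying (\ref{pert}) to these flows gives (d).

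\step3 Formula (\ref{ito}) for $v_j^\delta$ shows that $V^\delta\ge v_j^\delta$, so $V^\delta\ge v^\delta$.

Conversely, let $\iota>0$ and $x\in\bO_{\delta-\iota}$. By (\ref{blow}), $v_j^{\delta-\iota}\ge\Xi$ on $\{r=\iota/2\}$ for large $j$. Use the feedback of $v_j^{\delta-\iota}$ until $X$ reaches this surface, and the feedback of $\Xi$ afterwards. Both functions are supersolutions and are bounded below, and $\Xi$ is infinite at $\partial\bS_\delta$. By (\ref{ito}) and Fatou's lemma, $X$ stays in $\bO_\delta$ and the cost is at most $v_j^{\delta-\iota}(x)\le v^{\delta-\iota}(x)$. By (c), this tends to $v^\delta(x)$ as $\iota\to0$. \epf

\subsection{The boundary layer}

Fix $0<\gamma<\min\{1,q-1\}$. For small $\rho>0$, put $\eps=\rho^\gamma$; then $\rho\le\eps$ and $1\le\eps\rho^{1-q}$. A \emph{$\rho$-profile} is a $C^{1,2}$ function $P(t,r)$, defined for $t$ in an interval and $r_*<r\le\rho$ with $r_*\ge-\infty$, such that $\omega=-P_r$ satisfies
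\begin{equation}\label{prof}
P_t+\tfrac12P_{rr}=\tfrac1p\omega^p,\qquad \omega\ge\varphi(2\rho),\qquad 0\le P\le(3\rho-r)\,\omega .
\end{equation}
The two sets of inequalities hold if $P$ extends to a convex function of $r\le3\rho$ with
\begin{equation}\label{prof2}
P(t,\rho)\ge0\ge P(t,3\rho),\qquad \omega(t,\rho)\ge\varphi(2\rho).
\end{equation}
We shall combine a profile with a function $g\in C^2(\R^m)$ satisfying
\begin{equation}\label{gbd}
|g|+|Dg|+\rho|D^2g|\le M\eps\rho^{1-q}.
\end{equation}

Between inspections the state may leave the region where (\ref{eik}) holds. To deal with this we use two weights. Given constants $\ell,K,C_0$ with $K\eps\le\frac12$, let $z=(3\rho-d)/\ell$ and
\[
\theta_+=(1+K\eps)(1-z)^{-2q},\qquad
\theta_-=(1-K\eps)\Big[\Big(1-\frac{\log(1+z)}{8q}\Big)^+\Big]^{2q}.
\]
Let $\chi$ be a smooth function of $z$ with $\chi=1$ for $z\le1$ and $\chi=0$ for $z\ge2$. Wherever $P(t,d)$ is defined, set
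\begin{equation}\label{Ipm}
\begin{aligned}
I^+&=g+\theta_+AP(t,d)&&\text{on }\{d\le\rho,\ z<1\},\\
I^-&=\chi g-(1-\chi)C_0+\theta_-AP(t,d)&&\text{on }\{d\le\rho\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem-layer}
The constants $\ell$ and $C_0$ can be chosen so that the following holds. For every $M$ there is $K$ such that, for all small $\rho$, all $\rho$-profiles $P$ and all $g$ satisfying (\ref{gbd}),
\[
F[I^-]\le0\le F[I^+].
\]
Moreover, $I^\pm=g+(1+O(\eps))AP(t,d)$ on $\{|d|\le\rho\}$.
\end{lemma}

\pf The last assertion holds because $z\le4\rho/\ell$ on $\{|d|\le\rho\}$. We require $\ell e^{8q}\le r_0$, so that (\ref{eik}) and $P\le\omega$ hold wherever $P$ contributes to (\ref{Ipm}).

Write either function as $I=\tilde g+\theta AP$, and let a dot denote differentiation with respect to $d$. Then
\[
DI=-A(\theta\omega-\dot\theta P)Dd+\theta P\,DA+D\tilde g .
\]
Put $Q=A^{-1/p}|G^\top DI|$. Since $A|G^\top Dd|=A^{1/p}$,
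\begin{equation}\label{Q}
\big|\,Q-|\theta\omega-\dot\theta P|\,\big|\le C_*\theta P+C|D\tilde g|,
\end{equation}
with $C_*$ independent of $\ell$. Both weights satisfy $|\dot\theta|\ge e^{-8q}\theta/(4\ell)$. We fix $\ell$ so small that $|\dot\theta|\ge C_*\theta$.

By (\ref{eik}) and (\ref{prof}),
\begin{equation}\label{FI}
F[I]=\frac Ap\,(Q^p-\theta\omega^p)+R_0+R_1,\qquad |R_1|\le C(\theta+|\dot\theta|+|\ddot\theta|)\,\omega,
\end{equation}
where $R_0=\lambda\tilde g-\frac12\tr(aD^2\tilde g)-b\cdot D\tilde g-f$. From $\omega\ge c\rho^{1-q}$ and (\ref{gbd}),
\begin{equation}\label{small}
\omega\le C\eps\omega^p,\qquad |D\tilde g|\le C\eps\omega,\qquad |R_0|\le C\eps\omega^p .
\end{equation}
The constants in (\ref{small}) depend on $M$ and $C_0$, but not on $K$.

\textbf{Case 1:} $I=I^+$. Here $\dot\theta<0$ and $\theta\ge1+K\eps$. So (\ref{Q}) gives $Q\ge(1-C\eps)\theta\omega$. Also $\theta+|\dot\theta|+|\ddot\theta|\le C\theta^{1+1/q}\le C\theta^p$ and $\theta\le(1+K\eps)^{1-p}\theta^p$. Therefore
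\[
F[I^+]\ge(cK-C)\,\eps\,\theta^p\omega^p,
\]
which is nonnegative for large $K$.

\textbf{Case 2:} $I=I^-$. The weight is $C^2$ because $2q>2$. Direct differentiation gives
\[
\dot\theta\ge0,\qquad (3\rho-d)\dot\theta\le\tfrac14\theta^{1/p},\qquad \theta+|\dot\theta|+|\ddot\theta|\le C\theta^{1/p}.
\]
The quantity $|\theta\omega-\dot\theta P|+C_*\theta P$ is at most $\theta\omega$ if $\dot\theta P\le\theta\omega$. Otherwise it is at most $2\dot\theta P\le\frac12\theta^{1/p}\omega$. Hence
\[
Q\le\max\{\theta,\tfrac12\theta^{1/p}\}\,\omega+C|D\tilde g| .
\]
Where $z\ge2$, we have $\tilde g=-C_0$ and $\theta\le1-c$. Thus
\[
F[I^-]\le-c\,\theta\omega^p+C\theta^{1/p}\omega-\lambda C_0+\|f\|_\infty,
\]
with $c,C$ independent of $M$, $K$ and $C_0$. The sum of the first two terms is bounded above, so $F[I^-]\le0$ for a suitable $C_0$. Where $z\le2$, we have $c\le\theta\le1-K\eps$. Then (\ref{FI}) and (\ref{small}) give $F[I^-]\le(C-cK)\eps\omega^p\le0$ for large $K$. \epf

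We first apply this to the continuous problem.

\begin{lemma}\label{lem-outer}
For small $\rho$ and $|\delta|\le\rho/8$, there is $g$ satisfying (\ref{gbd}), with $M$ independent of $\rho$ and $\delta$, such that
\begin{equation}\label{outer}
V^\delta=g+A\big[\Phi(d+\delta)-\Phi(2\rho)\big]+O(\eps\rho^{2-q})\quad\text{on }\{\rho/2\le d\le\rho\}.
\end{equation}
\end{lemma}

\pf The choice of $\gamma$ gives $\Lambda(\rho+\delta)\le C\eps\rho^{1-q}$. By Lemma \ref{lem-cont}(a) and (d), the restriction of $V^\delta-A[\Phi(\rho+\delta)-\Phi(2\rho)]$ to $\{d=\rho\}$ has supremum norm and Lipschitz constant at most $C\eps\rho^{1-q}$. Extend it to $\R^m$ with the same bounds, and mollify at scale $\rho$. The resulting function $g$ satisfies (\ref{gbd}), and (\ref{outer}) holds on $\{d=\rho\}$.

For $|\delta'|\le\rho/4$, the function $\Phi(r+\delta')-\Phi(2\rho)$, $r>-\delta'$, is a $\rho$-profile by (\ref{prof2}). It is $O(\rho^{2-q})$ for $\rho/2\le r\le\rho$. So the corresponding functions satisfy $|I^\pm-V^\delta|\le C\eps\rho^{2-q}$ on $\{d=\rho\}$ when $\delta'$ is close enough to $\delta$.

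If $\delta'>\delta$, Lemma \ref{lem-cont}(b), used on $\{-(\delta+\delta')/2\le d\le\rho\}$, gives $V^\delta\ge I^--C\eps\rho^{2-q}$.

If $\delta'<\delta$, then $V^\delta$ is $C^2$ up to $\{d=-\delta'\}$. At this surface $I^+$ tends to $+\infty$ if $q\ge2$, and has inward derivative $-\infty$ if $q<2$. So the maximum of $V^\delta-I^+$ is not attained there, and the maximum principle gives $V^\delta\le I^++C\eps\rho^{2-q}$.

Letting $\delta'\to\delta$ from both sides proves (\ref{outer}). \epf

\subsection{Near-optimal control problem}

\begin{theorem}\label{th-main}
Let Assumptions \ref{a1} and \ref{a2} hold, let $\frac12<\alpha<\min\{1,q/2\}$, and let $\bK\subset\bO$ be compact. Then, for all small $h$,
\begin{equation}\label{sand}
V^{\beta_q\sqrt h+h^\alpha}\le V_h\le V^{\beta_q\sqrt h-h^\alpha}\quad\text{on }\bK .
\end{equation}
Moreover, for every fixed $\kappa\in\R$,
\begin{equation}\label{shift}
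\sup_{\bK}\big|V_h^{\kappa\sqrt h}-V^{(\kappa+\beta_q)\sqrt h}\big|=O(h^\alpha).
\end{equation}
The choices $\kappa=0$ and $\kappa=-\beta_q$ give (\ref{intro}).
\end{theorem}

\pf \step1 We match the discrete profile with $V^\delta$. Choose $\gamma$ with $2\alpha-1<\gamma<\min\{1,q-1\}$, and then $\tau>0$ with $(\frac12-\tau)(1+\gamma)>\alpha$. Put $\rho=h^{1/2-\tau}$. Then
\begin{equation}\label{scales}
\sqrt h=o(\rho),\qquad \eps\rho=o(h^\alpha).
\end{equation}
Let $\delta=\beta\sqrt h\pm h^\alpha$, and take $g$ from Lemma \ref{lem-outer}. For $t_i\le t<t_{i+1}$, define
\[
P(t,r)=h^{1-q/2}\Big[U\Big(\frac{t_{i+1}-t}h,\frac r{\sqrt h}\Big)-\Phi\Big(\frac{2\rho}{\sqrt h}\Big)\Big].
\]
Since $\rho/\sqrt h=h^{-\tau}$, Lemma \ref{lem-cell}(c) with large $N$ gives, for $\rho/2\le r\le3\rho$,
\[
P=\Phi(r+\beta\sqrt h)-\Phi(2\rho)+O(\eps\rho^{2-q}),\qquad \omega=(1+o(1))\varphi(r).
\]
So (\ref{prof2}) holds strictly, and $P$ is a $\rho$-profile on each $[t_i,t_{i+1})$.

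For $\rho/2\le r\le\rho$, set
\[
\Delta(r)=\Phi(r+\beta\sqrt h)-\Phi(r+\delta)=\pm(1+o(1))\,h^\alpha\varphi(r),
\]
and let $k=\frac12[\Delta(\rho/2)+\Delta(\rho)]$. As $h^\alpha\le\eps$, the function $g-kA$ satisfies (\ref{gbd}) with a fixed $M$. Form $I^\pm$ from $P$ and $g-kA$. By Lemmas \ref{lem-layer} and \ref{lem-outer},
\[
I^\pm-V^\delta=A\,[\Delta(d)-k]+O(\eps\rho^{2-q})\quad\text{on }\{\rho/2\le d\le\rho\}.
\]
By (\ref{scales}) the error is $o(h^\alpha\varphi(\rho))$, while $\varphi(\rho/2)=2^{q-1}\varphi(\rho)$. So, for small $h$ and with a margin independent of $t$,
\begin{align}
\delta=\beta\sqrt h+h^\alpha:&\quad I^->V^\delta\text{ on }\{d=\rho/2\},\quad I^-<V^\delta\text{ on }\{d=\rho\};\label{m1}\\
\delta=\beta\sqrt h-h^\alpha:&\quad I^+<V^\delta\text{ on }\{d=\rho/2\},\quad I^+>V^\delta\text{ on }\{d=\rho\}.\label{m2}
\end{align}

Let $x\in\bK$, so that $d(x)>\rho$. We attach a mode to any continuous path from $x$. It starts in the outer mode, passes to the inner mode on hitting $\{d=\rho/2\}$, returns to the outer mode on hitting $\{d=\rho\}$, and so on. There are finitely many switches on each compact time interval.

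\step2 We prove the lower bound. Let $\delta=\beta\sqrt h+h^\alpha$, with $h$ fixed. Replace $U$ by $U^j$ in the definition of $P$, and call the resulting function $I_j^-$. By Lemma \ref{lem-cell}(d), for large $j$ the new $P$ is still a $\rho$-profile and (\ref{m1}) still holds. Thus $I^-_j$ is a subsolution on each $[t_i,t_{i+1})$. It has bounded gradient and a continuous limit as $t\uparrow t_{i+1}$.

Let $u(\cdot)$ have finite cost and satisfy the discrete constraints. Put $Z(t)=V^\delta(X(t))$ in the outer mode and $Z(t)=I_j^-(t,X(t))$ in the inner mode. By (\ref{m1}), $Z$ jumps upward at every switch. If the path is in the inner mode at time $t_i$, then $0\le d(X(t_i))\le\rho$. By Lemma \ref{lem-cell}(d), the jump of $I_j^-$ at that time is bounded by a deterministic $o_j$, with $o_j\to0$. Also $|Z(t_i)|\le C_h$, independently of $i$ and $j$.

Apply (\ref{ito}) between consecutive jumps up to time $t_n$, and take expectations. The stochastic integral has a bounded integrand, and the jumps at the times $t_i$ lose at most $no_j$. Let $j\to\infty$ and then $n\to\infty$. Since the mode is outer whenever $d(X)>\rho$, we obtain
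\begin{equation}\label{low}
J(x;u(\cdot))\ge V^\delta(x)+E\int_0^\infty e^{-\lambda t}1_{\{d(X)>\rho\}}\,\Gamma\big(u,G^\top DV^\delta(X)\big)dt .
\end{equation}
In particular $V_h(x)\ge V^\delta(x)$.

\step3 We prove the upper bound. Let $\delta=\beta\sqrt h-h^\alpha$. Use the feedback of $V^\delta$ in the outer mode and that of $I^+$ in the inner mode. Define $Z$ as before, with $I^+$ in place of $I_j^-$. It is bounded below, and by (\ref{m2}) it jumps downward at every switch.

Suppose that the path has been constructed up to $t_i$, with $X(t_i)\in\bS$. By (\ref{ito}),
\[
\mathcal M(t)=\int_0^te^{-\lambda s}\Big[f+\frac{|u|^q}q\Big]ds+e^{-\lambda t}Z(t)
\]
is a local supermartingale on $[t_i,t_{i+1})$ for as long as the path exists, and it is bounded below. Since $I^+\to\infty$ as $z\to1$, uniformly in $t$, the path does not reach $\{z=1\}$. The switches do not accumulate, because both feedbacks are bounded on $\{\rho/2\le d\le\rho\}$. So the path exists on all of $[t_i,t_{i+1})$.

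The supermartingale inequality gives $E\int_{t_i}^{t_{i+1}}|u|^qdt<\infty$. Hence $X$ extends continuously to $t_{i+1}$, and the mode is constant just before $t_{i+1}$. By Fatou's lemma, $\liminf_{t\uparrow t_{i+1}}Z(t)<\infty$ almost surely. Lemma \ref{lem-cell}(b) now shows that
\[
X(t_{i+1})\in\bS,\qquad Z(t_{i+1})\le\liminf_{t\uparrow t_{i+1}}Z(t)\qquad\text{a.s.}
\]
in the inner mode, and both facts are clear in the outer mode. Thus $E\mathcal M(t_{i+1})\le E\mathcal M(t_i)$. By induction the control satisfies the discrete constraints, and its cost is at most $V^\delta(x)$. This proves (\ref{sand}).

\step4 By Lemma \ref{lem-cont}(a) and (c), $\delta\mapsto V^\delta(x)$ is Lipschitz near $0$, uniformly on $\bK$. All the constants above are uniform when $d$ is replaced by $d+\kappa\sqrt h$. Applying (\ref{sand}) to this function gives (\ref{shift}). \epf

\subsection{Limit of the near-optimal problem}

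Let $\bar u(x)$ be the feedback of $V$.

\begin{theorem}\label{th-limit}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\bK\subset\bO$ be compact.

(i) There is a unique $W\in C^2(\bO)$ such that
\begin{equation}\label{W}
\lambda W=\tfrac12\tr(aD^2W)+(b+G\bar u)\cdot DW\ \text{ in }\bO,\qquad \lim_{d\to0}\frac W{A\varphi(d)}=1 .
\end{equation}
It is positive, and for every $\kappa\in\R$, uniformly on $\bK$,
\begin{equation}\label{exp}
V-V_h^{\kappa\sqrt h}=(\kappa+\beta_q)\sqrt h\,W+o(\sqrt h).
\end{equation}

(ii) The feedback $\bar u$ is optimal for the continuous problem. Let $x\in\bO$, and let $u^h(\cdot)$, with state $X^h(\cdot)$, satisfy $X^h(t_i)\in\bS$ a.s.\ for all $i$ and $J(x;u^h(\cdot))-V_h(x)\to0$. Then
\[
\lim_{h\to0}E\int_0^\infty e^{-\lambda t}1_{\bK}(X^h(t))\,\big|u^h(t)-\bar u(X^h(t))\big|^qdt=0 .
\]
\end{theorem}

\pf (i) Take $\delta=0$ in (\ref{outer}). By Lemma \ref{lem-cont}(a) and (\ref{gbd}), the remainder has second derivatives $O(\rho^{-q})$. By interpolation, its gradient is $O(\eps^{1/2}\rho^{1-q})$ on $\{d=3\rho/4\}$. Consequently
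\begin{equation}\label{normal}
-\eta\cdot DV=(1+o(1))A\varphi(d)\quad\text{as }d\to0 .
\end{equation}

By Lemma \ref{lem-cont}, $V^\delta\to V$ in $C^1_{\rm loc}(\bO)$, and the quotients $W_\delta=(V-V^\delta)/\delta$ are locally bounded. They solve linear elliptic equations whose coefficients converge locally uniformly to those of (\ref{W}). So they are precompact in $C^1_{\rm loc}(\bO)$, and every limit $W$ as $\delta\to0$ solves the equation in (\ref{W}). By Lemma \ref{lem-cont}(c),
\[
|W+\eta\cdot DV|\le C\Lambda(d)=o(\varphi(d)).
\]
Together with (\ref{normal}), this gives the boundary condition.

If $W_1$ and $W_2$ solve (\ref{W}), then $(1+\iota)W_1-W_2\to+\infty$ at $\partial\bS$ for every $\iota>0$. The maximum principle gives $W_1\ge W_2$, and uniqueness follows by symmetry. Hence $W_\delta\to W$. The strong maximum principle gives $W>0$, and (\ref{exp}) follows from (\ref{shift}).

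(ii) Under $\bar u$, the process $e^{-\lambda t}W(X(t))$ is a positive local martingale. Since $W$ is infinite at $\partial\bS$, the state stays in $\bO$. By (\ref{ito}), its cost is at most $V(x)$.

Next, apply (\ref{low}) to $u^h(\cdot)$. The integral there tends to zero, because $J(x;u^h(\cdot))-V^\delta(x)\to0$. For $\xi$ in a bounded set and any $\iota>0$, the strict convexity and the growth of $|u|^q$ give
\[
\big|u+|\xi|^{p-2}\xi\big|^q\le\iota+C_\iota\Gamma(u,\xi).
\]
The claim follows, since the feedback of $V^\delta$ converges to $\bar u$ uniformly on $\bK$. \epf

\section{LQ problem and other exponents}

For $q=2$ the problem on the half-line is linear quadratic (LQ), and $\beta_2$ can be computed. We also show that its value does not carry over to all exponents.

\begin{theorem}\label{th-beta}
We have $\beta_2=-\zeta(1/2)/\sqrt{2\pi}=0.5826\ldots$, and
\[
0<\beta_q\le q^{3/4}\big(e^{5/(q-2)}-1\big)\qquad\text{for }q\ge4 .
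\]
In particular $\beta_q=O(q^{-1/4})$ as $q\to\infty$.
\end{theorem}

\pf \step1 Let $q=2$. The function $H=e^{-U}$ solves the heat equation and increases in $y$. By Lemma \ref{lem-cell}, $H=y+\beta_2+o(1)$ as $y\to\infty$, and $H(0^+,y)=H(1,y)1_{\{y>0\}}$ for $y\ne0$. Let $S_n$ be a standard Gaussian random walk started at $y>0$. It follows that $H_1=H(1,\cdot)$ satisfies
\begin{equation}\label{harm}
H_1(y)=E_y\big[H_1(S_1)1_{\{S_1>0\}}\big].
\end{equation}
Let $\tau$ be the first $n$ with $S_n\le0$. The mean overshoot $O(y)=-E_yS_\tau$ is bounded and tends to $-\zeta(1/2)/\sqrt{2\pi}$ as $y\to\infty$ \cite{C,S}. Conditioning on the first step shows that $y+O(y)$ also satisfies (\ref{harm}). The difference of these two solutions is bounded, and $\tau<\infty$ almost surely. Iterating (\ref{harm}) shows that the difference is zero, which gives $\beta_2$.

\step2 Let $q\ge4$. Then $U$ decreases to zero as $y\to\infty$, so $U>0$. For $s>0$, set
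\[
\Sigma(s,y)=k\,s^{1-q/2}e^{-y^2/(2s)},\qquad k=\Big(\frac{p(q-3)}2\Big)^{q-1}\Big(\frac eq\Big)^{q/2}.
\]
We have $\Sigma_s-\frac12\Sigma_{yy}=-\frac{q-3}{2s}\Sigma$. The inequality $|z|^qe^{-z^2/2}\le(q/e)^{q/2}$ gives $\frac1p|\Sigma_y|^p\le\frac{q-3}{2s}\Sigma$. So $\Sigma$ is a subsolution of (\ref{cell}).

Fix $\iota>0$. For small $s_0>0$, the bounded subsolution $\Sigma(s+s_0,y+\iota)-\iota$ is negative at $s=0$ for $y\ge0$. On bounded time intervals it is also negative for large $|y|$. By Lemma \ref{lem-cell}(b), the maximum principle can be applied on one period after another, and it shows that this subsolution stays below the periodic extension of $U$. Letting $s_0\to0$ and then $\iota\to0$, we get $U\ge\Sigma$ for all $s>0$ and $y>0$.

With $\tau=y^2/(qs)$, a direct calculation gives
\[
\frac{\Sigma(s,y)}{\Phi(y)}=\frac{q-2}q\Big(\frac{q-3}{q-1}\Big)^{q-1}\frac{(\tau e^{1-\tau})^{q/2}}\tau .
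\]
Take $y_1=q^{3/4}$ and $\sqrt q\le s\le\sqrt q+1$. Then $1\le1/\tau\le1+q^{-1/2}$, so $\log\tau+1-\tau\ge-1/(2q)$. The ratio is therefore at least $\frac12\cdot\frac1{27}e^{-1/4}>e^{-5}$. These values of $s$ cover a full period, so for all $s$,
\[
U(s,y_1)\ge e^{-5}\Phi(y_1)=\Phi(y_1+\beta^*),\qquad \beta^*=q^{3/4}\big(e^{5/(q-2)}-1\big).
\]
The function $U-\Phi(\cdot+\beta^*)$ is periodic in $s$, nonnegative at $y_1$, and tends to zero as $y\to\infty$. By the strong maximum principle it has no negative minimum on $y\ge y_1$, so it is nonnegative there. Lemma \ref{lem-cell}(c) now gives $\beta_q\le\beta^*$. \epf

\begin{remark}
By (\ref{exp}), $\kappa=-\beta_q$ is the only shift that cancels the term of order $\sqrt h$. For large $q$, the classical shift $-\beta_2$ leaves an error of exact order $\sqrt h$. We do not claim that the range of $\alpha$ in Theorem \ref{th-main} is optimal. Finite horizons, degenerate or controlled noise, and nonsmooth domains are not covered.
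\end{remark}

\appendix
\section{The interior gradient estimate}

The following estimate of Bernstein type is classical \cite{LL,AT}. We include a proof of the form used above. Let $B_r$ be the ball of radius $r$ about the origin.

\begin{lemma}\label{lem-bern}
Let $\mu\ge0$, and let $z\in C^2(B_2)$ solve
\[
\mu z-\tfrac12\tr(aD^2z)-b\cdot Dz+\tfrac1p|G^\top Dz|^p=g,
\]
where the coefficients are smooth and $a$ is positive definite. Suppose that $|\mu z|$, $|a^{-1}|$, $|G^{-1}|$ and the $C^1$ norms of $a,b,G,g$ are at most $M$. Then $|Dz|\le C(M,m,p)$ on $B_1$.
\end{lemma}

\pf Put $\Theta=|Dz|^2$ and
\[
\mathcal L=\tfrac12\tr(aD^2)+\big(b-|G^\top Dz|^{p-2}GG^\top Dz\big)\cdot D .
\]
Where $\Theta>0$, the function $z$ is smooth. Differentiating the equation and using $\mu\ge0$, we get
\[
\mathcal L\Theta\ge c|D^2z|^2-C\big(1+\Theta^{(p+1)/2}\big).
\]
The equation itself gives $|D^2z|^2\ge c\Theta^p-C$. Since $p>1$, it follows that $\mathcal L\Theta\ge c\Theta^p-C$.

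Let $\psi=\chi^k$, where $\chi\in C_c^\infty(B_2)$, $0\le\chi\le1$, $\chi=1$ on $B_1$, and $k\ge\max\{2,2/(p-1)\}$ is an integer. At a positive maximum of $\psi\Theta$ we have $\psi D\Theta=-\Theta D\psi$ and $\mathcal L(\psi\Theta)\le0$. Hence
\[
c\,\psi\Theta^p\le C+C\psi^{1-2/k}\Theta+C\psi^{1-1/k}\Theta^{(p+1)/2}.
\]
Multiplying by $\psi^{p-1}$ gives $c(\psi\Theta)^p\le C+C\psi\Theta+C(\psi\Theta)^{(p+1)/2}$. Therefore $\psi\Theta\le C$. \epf

\end{document}
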